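\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{restated}{Theorem~\ref{thm:main} (restated)}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Eval}{\operatorname{Eval}}
\newcommand{\Cut}{\operatorname{Cut}}

\title{Tied All Around:\\No Finite Discrete Protocol for Complete Envy-Free\\Cake Cutting among Three or More Submodular Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cake can be divided without envy whenever the agents' valuations are continuous and increasing. The discrete protocols that find such a division, from Selfridge--Conway to the recent single-exponential protocol of Ye and Bai and its polynomial successors, also assume that valuations are additive. We show that this assumption cannot be dropped. For every $n\ge3$, no finite discrete protocol always finds a complete envy-free allocation, even if pieces may be disconnected and the valuations are submodular, with all marginal values arbitrarily close to length. Here a discrete protocol may put \emph{any} question to one agent at a time, provided that a correct answer can be checked from finitely many of her values. This includes Robertson--Webb queries and division into equal parts.

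In the Robertson--Webb model itself, one non-additive agent is enough: for $n\ge3$, no finite protocol handles $n-1$ additive agents together with an agent whose valuation is the maximum of two measures. We also determine, up to a doubly logarithmic factor for fixed $n\ge3$, how quickly a deterministic protocol can approach completeness. For continuous strictly increasing valuations, $O(n^6\log n\log(1/\varepsilon))$ queries give an exactly envy-free allocation of all but length $\varepsilon$ of the cake, while $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ marks on the cake are necessary. The lower bounds all come from one family of valuations, under which every complete envy-free allocation has a cycle of exact ties through all the agents.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Can $n$ agents divide a cake without envy if the value of a piece is not the sum of the values of its parts?
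Such preferences are common. A second hour on a machine is usually worth less than the first, and a plot of land is worth whatever its best use yields.
They pose no difficulty for existence, since the topological proofs need only that preferences are continuous and that some cake is better than none \cite{stromquist1980,su1999}.
They also pose no difficulty for two agents: one cuts the cake into two pieces that she likes equally, and the other chooses.

For three or more agents, the general discrete protocols all assume additivity.
They divide part of the cake, divide the leftovers separately, and add up the results.
In this paper, we ask whether additivity is only a convenience of this method, or whether it is the reason that finite protocols exist.

\subsection{Previous Work}\label{sec:previous}

For additive valuations, the problem is now well understood.
Selfridge and Conway solved it for three agents (see \cite{robertson-webb}), Brams and Taylor \cite{brams-taylor} gave a finite protocol for every $n$, and Aziz and Mackenzie \cite{aziz-mackenzie} bounded the number of queries by a function of $n$.
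In 2026, Ye and Bai \cite{ye-bai} lowered the bound to $n^{O(1)}2^n$.
Mackenzie and Suzuki \cite{mackenzie-suzuki} then obtained a polynomial bound in expectation, and Aziz \cite{aziz2026} a deterministic bound of $O(n^6\log n)$.

There were reasons to hope that additivity could be removed.
Classical procedures for proportional division extend to submodular valuations \cite{maccheroni-marinacci,dallaglio-maccheroni}.
Moreover, Ye and Bai show that all the exponential cost of their protocol lies in a trimming subroutine, and they observe that their correctness proof for this subroutine uses only the order of values and the ability to trim exactly.
Their observation is the starting point of this paper.

The known obstructions concern other versions of the problem.
Stromquist \cite{stromquist2008} proved that no finite protocol gives three agents envy-free \emph{connected} pieces.
Finite protocols are also impossible for \emph{exact} division \cite{robertson-webb} and for \emph{equitable} division \cite{procaccia-wang}, where the goal is itself an equation.
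One might try to transfer Stromquist's theorem by letting each agent value a piece by its best interval.
This does not work, because unwanted cake can then be crumbled into worthless bits, which amounts to throwing it away.
Appendix~\ref{app:related} covers further related work.

\subsection{Our Results and Techniques}\label{sec:results}

An impossibility theorem for non-additive valuations should not depend on a list of queries designed for additive ones.
For instance, halving the cake is no longer a matter of cutting off half of its value.
We therefore let a \emph{discrete protocol} ask one agent at a time any question whose answer can be checked from finitely many of her values.
A protocol may be randomized, as long as each random choice comes from a finite or countable set.
We call a valuation \emph{$\gamma$-flat} if adding cake of length $t$ to any piece raises its value by between $(1-\gamma)t$ and $(1+\gamma)t$.
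Section~\ref{sec:prelim} gives the formal definitions.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $n\ge3$ and $0<\gamma<1$. For every discrete protocol, there are $n$ submodular $\gamma$-flat valuations, and valid answers to the queries, on which no run of the protocol outputs a complete envy-free allocation.
\end{theorem}

Thus neither the Brams--Taylor theorem nor the Selfridge--Conway protocol has an analogue for submodular valuations.
The pieces may consist of any finite number of intervals, and the number of queries may depend on the valuations.
The condition $n\ge3$ is sharp, because cut-and-choose is a discrete protocol.

If we keep the two standard queries, a single non-additive agent already causes the failure.

\begin{theorem}\label{thm:one-agent}
Let $n\ge3$. For every Robertson--Webb protocol, there are probability measures $\mu,\nu$ with densities in $[1/2,3/2]$ such that no run of the protocol outputs a complete envy-free allocation for the valuations
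\[
  V_i=\Bigl(1-\frac in\Bigr)\mu+\frac in\,\nu\quad(1\le i<n),
  \qquad
  V_n(S)=\max\{\mu(S),\nu(S)\}.
\]
\end{theorem}

Both theorems require that all the cake be allocated. Our last result measures the cost of coming close. Its first part is a short application of the trimming routine of Aziz \cite{aziz2026}.

\begin{theorem}\label{thm:rate}
Let $n\ge3$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item For continuous strictly increasing valuations and $0<\varepsilon\le1/2$, a deterministic Robertson--Webb protocol finds an envy-free allocation whose residue has length at most $\varepsilon$, using $O(n^6\log n\log(1/\varepsilon))$ queries and marks.
\item Suppose that a deterministic discrete protocol halts on all $(1/2)$-flat valuations and uses at most $T\ge1$ marks, counting the endpoints of its output. Then, on some such valuations and valid answers, either the envy of its output or the length of its residue is at least $(nT)^{-13T}$.
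\end{enumerate}
\end{theorem}

For fixed $n$, part (ii) shows that $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ marks are needed in part (i).
Table~\ref{tab:results} places our impossibility results next to the earlier work.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
Result & Valuations & Queries & Number of queries\\
\midrule
Brams--Taylor \cite{brams-taylor} & additive & Robertson--Webb & finite\\
Aziz--Mackenzie \cite{aziz-mackenzie} & additive & Robertson--Webb & bounded\\
Ye--Bai \cite{ye-bai} & additive & Robertson--Webb & $n^{O(1)}2^n$\\
Aziz \cite{aziz2026} & additive & Robertson--Webb & $O(n^6\log n)$\\
Theorem~\ref{thm:one-agent} & all but one additive & Robertson--Webb & no finite protocol\\
Theorem~\ref{thm:main} & submodular, $\gamma$-flat & all discrete queries & no finite protocol\\
\bottomrule
\end{tabular}
\caption{Complete envy-free division among $n\ge3$ agents, with disconnected pieces allowed.}
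\label{tab:results}
\end{table}

The proof of Theorem~\ref{thm:main} has to overcome two challenges.

\paragraph{Challenge \#1.}
Envy-freeness is a system of inequalities.
If some allocation satisfies all of them strictly, a protocol can find one by trying every partition with rational endpoints.
A hard instance must therefore force ties in \emph{every} envy-free allocation, however fragmented.
Additive agents cannot do this in a useful way: when their normalized valuations are pairwise distinct, a strictly envy-free allocation exists \cite{barbanel}, and agents with the same valuation can make their own ties.

We construct valuations for which every partition of the cake has two assignments of maximum total value, differing by a cycle through all $n$ agents.
In an envy-free allocation, each agent must then be indifferent between her pieces in these two assignments.
We call such a profile \emph{locked}.

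\paragraph{Challenge \#2.}
Forcing ties is not enough, because our queries let one agent solve systems of equations about her own valuation.
We must ensure that no agent knows which equations to solve.
A locked profile is governed by a measure $\omega$, and it stays locked when we add the same set function to all valuations.
We use this common term as a mask.
The measure $\omega$ then appears only in the \emph{differences} between valuations, so after any one agent has answered, we can change $\omega$ without contradicting her.

\section{Preliminaries}\label{sec:prelim}

The cake is $[0,1]$ and the agents are $1,\dots,n$.
A \emph{piece} $S$ is a finite union of intervals, with finite sets ignored, and $|S|$ is its length.
A \emph{valuation} is a real function $V$ on pieces such that $V(\varnothing)=0$, $V$ is continuous for the distance $|S\triangle S'|$, and $V$ strictly increases when cake of positive length is added.
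It is \emph{$\gamma$-flat} if
\[
  (1-\gamma)|A|\le V(S\cup A)-V(S)\le(1+\gamma)|A|
\]
for all disjoint $S,A$.
It is \emph{submodular} if $V(S\cup A\cup B)-V(S\cup A)-V(S\cup B)+V(S)\le0$ for all pairwise disjoint $S,A,B$.

An \emph{allocation} gives the agents disjoint pieces $A_1,\dots,A_n$.
The cake left over is the \emph{residue}, and the allocation is \emph{complete} if there is none.
Its \emph{envy} is $\max_{i,j}\,(V_i(A_j)-V_i(A_i))$, and it is \emph{envy-free} if this number is zero.

\paragraph{Queries.}
A \emph{set of marks} is a finite set $M\subseteq[0,1]$ containing $0$ and $1$.
The intervals between consecutive marks are its \emph{cells}, and a union of cells is an \emph{$M$-piece}.
When counting marks, we omit $0$ and $1$.

Fix the class of valuations that the protocol must handle.
A \emph{discrete query} names an agent, a set of possible answers, and a rule that says which answers are \emph{valid} for which valuations of that agent.
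We impose two conditions.
\begin{itemize}
\item[(Q1)] Every valuation in the class has at least one valid answer.
\item[(Q2)] Every answer specifies a set of marks $M$, and its validity depends only on the agent's values for the $M$-pieces.
\end{itemize}
Some condition like (Q2) is unavoidable, since otherwise one real number could encode a whole valuation.
Here are some examples. An \emph{ordered piece} is a piece with a fixed order on its intervals, so that it has prefixes and suffixes.
\begin{itemize}
\item $\Eval_i(S)$ returns $V_i(S)$.
\item $\Cut_i(B,P,a)$ returns a prefix (or, if requested, a suffix) $P'$ of the ordered piece $P$ with $V_i(B\cup P')=a$, or reports that there is none. The piece $B$ is disjoint from $P$. These first two queries are the \emph{Robertson--Webb} queries. For additive valuations, they reduce to finitely many of the usual queries on intervals.
\item Agent $i$ divides a piece into $k$ parts of equal value, or distributes it among given bundles so as to make them equally valuable, when this is guaranteed to be possible.
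\item Agent $i$ moves several knives at once, in the manner of Austin \cite{austin}, and stops at any position where prescribed equations hold among her values and the knife positions. Any system of finitely many equations that always has a solution is allowed.
\end{itemize}

\paragraph{Protocols.}
At each step, a \emph{discrete protocol} asks a discrete query, draws a random element of a finite or countable set, or halts and outputs an allocation.
Its step may depend arbitrarily on the history, and its output may use points that were never marked.
A \emph{Robertson--Webb protocol} is a discrete protocol that asks only $\Eval$ and $\Cut$ queries.
As usual, a protocol has to cope with any valid answer.
For $\Eval$ and $\Cut$, the valid answer is unique.

\section{The Construction at a High Level}\label{sec:overview}

We describe the argument for three agents, in three stages. Section~\ref{sec:proof} gives the full proof.

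\paragraph{Stage 1.}
Let $\mu$ and $\nu$ measure the chocolate and the vanilla in a piece, each with total amount $1$.
Alice's valuation is $(2\mu+\nu)/3$, and Bob's is $(\mu+2\nu)/3$.
Carol will eat only one flavor, so her valuation is $\max\{\mu,\nu\}$.

Take any partition, and list its pieces $X_1,X_2,X_3$ in increasing order of $\nu-\mu$.
These three differences sum to zero, so Carol uses $\mu$ on $X_1$ and $\nu$ on $X_3$.
Now compare two assignments.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $X_1$ & $X_2$ & $X_3$\\
\midrule
First & Alice: $(2\mu+\nu)/3$ & Bob: $(\mu+2\nu)/3$ & Carol: $\nu$\\
Second & Carol: $\mu$ & Alice: $(2\mu+\nu)/3$ & Bob: $(\mu+2\nu)/3$\\
\bottomrule
\end{tabular}
\end{center}
In each column, the first row minus the second is $(\nu-\mu)/3$.
Since the pieces cover the cake, the two assignments have the same total value, and we will see that no assignment has more.
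If the pieces can be handed out without envy, both assignments must therefore give everyone a favorite piece.
In particular, Alice is indifferent between $X_1$ and $X_2$, and Bob between $X_2$ and $X_3$.

\paragraph{Stage 2.}
Suppose that no partition along the existing marks has both ties, and that Alice now makes a new mark.
We move a little vanilla across this mark, and move chocolate the other way so that her values do not change.
Pieces made from the old marks are unaffected.
For each partition that uses the new mark, this move disturbs Bob's tie.
There are finitely many such partitions, so one small move spoils them all.
The same reasoning applies to Bob, and to a query about either flavor alone.
This gives Theorem~\ref{thm:one-agent}.

\paragraph{Stage 3.}
With general queries, Carol is a problem.
Her valuation reveals both flavors, so she could cut three pieces with equal amounts of each.
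We therefore add a common non-additive function to all three valuations.
This leaves Stage 1 intact, because it adds the same amount to every assignment.
Now, whoever has just answered, we can move flavor across her marks and adjust the common function to restore her values.
The adjustments can be made arbitrarily small, so they converge to a single submodular profile that is consistent with every answer.

\section{Proof of the Main Theorem}\label{sec:proof}

Fix $n\ge3$. In Sections~\ref{sec:locked} and~\ref{sec:mark}, a \emph{profile} is any list $V_1,\dots,V_n$ of real functions on pieces.

\subsection{Locked Profiles}\label{sec:locked}

Let $\omega$ be a signed measure with bounded density, and let $Y=\omega([0,1])$. Define
\[
  \varphi_i(y)=iy\quad(1\le i<n),
  \qquad
  \varphi_n(y)=\max\{0,\,ny-Y\}.
\]
A profile is \emph{locked by $\omega$} if there is a function $\alpha$ on pieces such that
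\[
  V_i(S)=\alpha(S)+\varphi_i(\omega(S))
  \qquad\text{for every agent $i$ and piece $S$.}
\]

An \emph{ordered partition} is a list $X=(X_1,\dots,X_n)$ of disjoint, possibly empty pieces that cover the cake.
Its \emph{gaps} and its \emph{defect} are
\[
  G_j(X)=V_j(X_j)-V_j(X_{j+1})\quad(1\le j<n),
  \qquad
  D(X)=\max_{1\le j<n}|G_j(X)|.
\]
The following lemma resolves Challenge \#1. With $\varepsilon=0$, it turns envy-freeness into a system of equations.

\begin{lemma}\label{lem:ties}
Suppose that the profile is locked and that a complete allocation has envy at most $\varepsilon$.
Then its pieces can be listed as an ordered partition $X$ with $D(X)\le n\varepsilon$.
\end{lemma}

\begin{proof}
List the pieces so that the numbers $y_j=\omega(X_j)$ satisfy $y_1\le\dots\le y_n$.
Completeness gives $\sum_jy_j=Y$.
For a permutation $\pi$, let $W(\pi)=\sum_iV_i(X_{\pi(i)})$. Then
\begin{align*}
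  W(\pi)-\sum_{j=1}^n\alpha(X_j)
  &=\sum_{i=1}^{n-1}i\,y_{\pi(i)}+\max\{0,\,ny_{\pi(n)}-Y\}\\
  &=\max\Bigl\{\sum_{i=1}^{n-1}i\,y_{\pi(i)},\ \sum_{i=1}^{n}(i-1)\,y_{\pi(i)}\Bigr\}.
\end{align*}
Each of the last two sums attaches the coefficients $0,1,\dots,n-1$ to $y_1,\dots,y_n$ in some order.
By the rearrangement inequality, each is at most $\sum_j(j-1)y_j$.
The identity permutation attains this bound in the second sum.
The shift $\sigma$, with $\sigma(i)=i+1$ for $i<n$ and $\sigma(n)=1$, attains it in the first.
Hence both permutations maximize $W$.

Let $u_i=\max_jV_i(X_j)$.
The given allocation has total value at least $\sum_iu_i-n\varepsilon$, so the same holds for the identity and for $\sigma$.
No agent $i$ gets more than $u_i$ in either assignment, so each gets at least $u_i-n\varepsilon$ in both.
For $j<n$, this places $V_j(X_j)$ and $V_j(X_{j+1})$ in $[u_j-n\varepsilon,u_j]$.
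\end{proof}

We say that an ordered partition is \emph{on $M$} if all its pieces are $M$-pieces.
The set of marks $M$ is \emph{safe} if $D(X)>0$ for every ordered partition $X$ on $M$.

\begin{corollary}\label{cor:safe}
If the profile is locked and $M$ is safe, then no complete allocation of $M$-pieces is envy-free.
\end{corollary}

For any profile of valuations, $\{0,1\}$ is safe. Indeed, each ordered partition on it has a gap that compares the whole cake with the empty piece.

\subsection{Adding One Mark}\label{sec:mark}

Let $x$ lie in the interior of a cell $[a,b]$ of $M$. Define the signed measure
\[
  \tau_x(S)=\frac{|S\cap[a,x]|}{x-a}-\frac{|S\cap[x,b]|}{b-x},
\]
and let $\omega^\eta=\omega+\eta\tau_x$ for real $\eta$.
The measure $\tau_x$ vanishes on all $M$-pieces. In particular, $\omega^\eta$ has total $Y$, so the functions $\varphi_i$ are the same for $\omega^\eta$ as for $\omega$.

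We want to replace $\omega$ by $\omega^\eta$ while hiding the change from the agent who made the mark.
Let $\varphi$ be either $\varphi_n$ or a linear function $y\mapsto sy$ with $s\in\{0,1,\dots,n\}$, and put $\psi_j=\varphi_j-\varphi$.
A family of profiles $(V^\eta_j)$ is a \emph{$\varphi$-shift at $x$} if
\begin{equation}\label{eq:shift}
  V^\eta_j(S)=V_j(S)+\psi_j(\omega^\eta(S))-\psi_j(\omega(S))
\end{equation}
for every agent $j$ and every $(M\cup\{x\})$-piece $S$.
A shift changes no value of an $M$-piece. If $\varphi=\varphi_i$, the right side for agent $i$ is simply $V_i(S)$.

\begin{lemma}\label{lem:shift}
Consider a $\varphi$-shift at $x$, and let $X$ be an ordered partition that is on $M\cup\{x\}$ but not on $M$.
Then some gap $G_j(X)$, as a function of $\eta$, consists of at most two affine parts, each with slope of absolute value at least $1$.
Consequently, $D(X)=0$ for at most two values of $\eta$, and for every $t>0$, the set of $\eta$ with $D(X)\le t$ has measure at most $4t$.
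\end{lemma}

\begin{proof}
Since $X$ is not on $M$, we have $[a,x]\subseteq X_p$ and $[x,b]\subseteq X_q$ with $p\ne q$.
Thus $\tau_x(X_p)=1$, $\tau_x(X_q)=-1$, and $\tau_x$ vanishes on the other pieces.

Suppose first that $\varphi=\varphi_n$.
As $n\ge3$, there is $j<n$ such that exactly one of $j,j+1$ belongs to $\{p,q\}$.
By \eqref{eq:shift}, $G_j(X)$ then has the form $C\pm\psi_j(y\pm\eta)$ for constants $C$ and $y$.
The function $\psi_j$ has two affine parts, with slopes $j$ and $j-n$, as required.

Suppose next that $\varphi(y)=sy$. Then every gap $G_j(X)$ is affine in $\eta$, with integer slope
\[
  (j-s)\bigl(\tau_x(X_j)-\tau_x(X_{j+1})\bigr).
\]
The second factor is nonzero whenever $\{j,j+1\}$ meets $\{p,q\}$.
In a path on $n\ge3$ vertices, at least two edges meet any given pair of vertices.
So there are at least two such indices $j$, and one of them differs from $s$.

The last two claims follow from $D(X)\ge|G_j(X)|$.
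\end{proof}

Only finitely many ordered partitions are on $M\cup\{x\}$, and those on $M$ keep their defects. We obtain the following.

\begin{corollary}\label{cor:shift}
If $M$ is safe, then under a $\varphi$-shift at $x$, the set $M\cup\{x\}$ is safe for all but finitely many $\eta$.
\end{corollary}

\subsection{A Submodular Family}\label{sec:family}

We now need locked profiles that are submodular and leave room for shifts.
For a function $h$ on pieces with $h(\varnothing)=0$, let $\|h\|$ be the least $K$ such that
\begin{gather*}
  |h(S\cup A)-h(S)|\le K|A|,\\
  |h(S\cup A\cup B)-h(S\cup A)-h(S\cup B)+h(S)|\le K|A|\,|B|
\end{gather*}
for all pairwise disjoint $S,A,B$.
This satisfies the triangle inequality, and $|h(S)|\le\|h\|$ for all $S$.

Set $\kappa=\gamma/(5n)$.
A \emph{state} is a pair $(h,\omega)$, where $\|h\|<\infty$ and $\omega$ has bounded density and total $Y=\kappa$.
It defines the profile
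\begin{equation}\label{eq:family}
  V_i(S)=|S|-\kappa|S|^2+h(S)+F_i(\omega(S)),
  \qquad
  F_i(y)=\min\{ny,\kappa\}+\varphi_i(y).
\end{equation}
This profile is locked by $\omega$. The common term $\min\{ny,\kappa\}$ is there to cancel the convex kink of $\varphi_n$.

\begin{lemma}\label{lem:submodular}
If $\|h\|\le\kappa$ and the density of $\omega$ lies in $[0,2\kappa]$, then every $V_i$ in \eqref{eq:family} is a submodular $\gamma$-flat valuation.
\end{lemma}

\begin{proof}
We have $F_i(y)=\min\{ny,\kappa\}+iy$ for $i<n$, and $F_n(y)=ny$.
Each $F_i$ is concave, vanishes at $0$, and has slopes in $[0,2n]$.
A concave function of a nonnegative measure is submodular.
The second difference of $|S|-\kappa|S|^2$ is $-2\kappa|A||B|$, and that of $h$ is at most $\kappa|A||B|$.
Hence $V_i$ is submodular.

Adding a piece $A$ raises $V_i$ by at least $(1-3\kappa)|A|$ and at most $(1+\kappa+4n\kappa)|A|$.
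So $V_i$ is $\gamma$-flat, and in particular continuous and strictly increasing.
\end{proof}

The function $h$ is our mask. We adjust it using multilinear extensions.

\begin{lemma}\label{lem:extension}
Let $M'$ be a set of marks whose shortest cell has length $\ell$, and let $g$ be a function on $M'$-pieces with $g(\varnothing)=0$.
Then $g$ extends to a function $\widehat g$ on all pieces with $\|\widehat g\|\le4\ell^{-2}\max|g|$.
\end{lemma}

\begin{proof}
Let $C_1,\dots,C_m$ be the cells, and define
\[
  f(t_1,\dots,t_m)=\sum_{I\subseteq\{1,\dots,m\}}g\Bigl(\bigcup_{k\in I}C_k\Bigr)\prod_{k\in I}t_k\prod_{k\notin I}(1-t_k).
\]
Let $\widehat g(S)$ be the value of $f$ at $t_k=|S\cap C_k|/|C_k|$. This agrees with $g$ on $M'$-pieces.
On $[0,1]^m$, the first partial derivatives of $f$ are at most $2\max|g|$ in absolute value, and the second partial derivatives at most $4\max|g|$.
Adding a disjoint piece $A$ translates the point $t$ by a vector that depends only on $A$ and has $\ell_1$-norm at most $|A|/\ell$.
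Integrating once or twice gives the two bounds in the definition of $\|\widehat g\|$.
\end{proof}

\subsection{Surviving One Query}\label{sec:query}

The next proposition resolves Challenge \#2. We think of $M$ as the marks made so far, and of $M'\setminus M$ as the new marks in an answer by agent $i$.

\begin{proposition}\label{prop:query}
Let $M$ be safe in the state $(h,\omega)$, let $M'\supseteq M$ be a set of marks, let $i$ be an agent, and let $\delta>0$.
There is a state $(h',\omega')$ in which
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item every agent has the same values as before for all $M$-pieces;
\item agent $i$ has the same values as before for all $M'$-pieces;
\item $M'$ is safe.
\end{enumerate}
Moreover, $\|h'-h\|\le\delta$, and the densities of $\omega'$ and $\omega$ differ by at most $\delta$.
\end{proposition}

\begin{proof}
We move the points of $M'\setminus M$ into $M$ one at a time, dividing the allowance $\delta$ equally among them.
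It is enough to describe one step, which adds a point $x$ to the current safe set $M$.

For $M'$-pieces $S$, set
\[
  g_\eta(S)=F_i(\omega(S))-F_i(\omega^\eta(S)).
\]
Extend $g_\eta$ by Lemma~\ref{lem:extension}, and let $(V_j^\eta)$ be the profile of the state $(h+\widehat g_\eta,\omega^\eta)$.
For every $M'$-piece $S$ and every agent $j$,
\[
  V_j^\eta(S)=V_j(S)+(F_j-F_i)(\omega^\eta(S))-(F_j-F_i)(\omega(S)).
\]
Taking $j=i$ shows that agent $i$ keeps her values for all $M'$-pieces.
Since $F_j-F_i=\varphi_j-\varphi_i$, the family is a $\varphi_i$-shift at $x$.
So all values of $M$-pieces are preserved, and by Corollary~\ref{cor:shift}, $M\cup\{x\}$ is safe for all but finitely many $\eta$.

Finally, $\max|g_\eta|\le2n|\eta|$, and $\tau_x$ has bounded density.
Thus both $\|\widehat g_\eta\|$ and the change in density tend to zero with $\eta$.
We choose a sufficiently small $\eta$ outside the finite exceptional set.
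\end{proof}

\subsection{Passing to the Limit}\label{sec:limit}

Proposition~\ref{prop:query} lets us survive any fixed number of queries.
To defeat protocols with no bound on their length, we need one profile that is consistent with all the answers.

\begin{restated}
Let $n\ge3$ and $0<\gamma<1$. For every discrete protocol, there are $n$ submodular $\gamma$-flat valuations, and valid answers to the queries, on which no run of the protocol outputs a complete envy-free allocation.
\end{restated}

\begin{proof}
Once each query has a fixed answer, the runs of the protocol form a tree that branches only at random choices.
Number the children of each node by natural numbers, so that nodes correspond to finite sequences of natural numbers.
Enumerate all such sequences so that each comes after its proper prefixes.
We visit the nodes in this order and choose the answers as we go, skipping sequences that do not correspond to a node.

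We maintain a state and a safe set of marks $M$.
Initially $h=0$, $\omega$ has constant density $\kappa$, and $M=\{0,1\}$.
At the $t$th visited node, for $t=1,2,\dots$, we will change $h$ in norm, and the density of $\omega$ pointwise, by at most $\delta_t=\kappa2^{-t}$.
Hence Lemma~\ref{lem:submodular} applies at all times. We treat the node as follows.
\begin{itemize}
\item If it asks agent $i$ a query that we have not met before, we fix an answer that is valid for her current valuation. One exists by (Q1). We apply Proposition~\ref{prop:query} with $\delta_t$, where $M'$ consists of $M$ and the marks of this answer, and we replace $M$ by $M'$.
\item If it outputs an allocation, we do the same with $i=1$, where $M'$ consists of $M$ and the endpoints of the allocated pieces.
\item If it repeats a query, we repeat the answer. If it makes a random choice, we do nothing.
\end{itemize}

Since $\sum_t\delta_t\le\kappa$, the functions $h$ and the densities of $\omega$ converge uniformly.
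The limit $(h^*,\omega^*)$ is a state with $\|h^*\|\le\kappa$ and density in $[0,2\kappa]$.
Its profile $V^*$ is locked, and it is submodular and $\gamma$-flat by Lemma~\ref{lem:submodular}.

Consider the set $M$ just after some node has been treated.
By Proposition~\ref{prop:query}(i), no later step changes any value of an $M$-piece, so $V^*$ has these same values.
If the node asked a query, then Proposition~\ref{prop:query}(ii) and (Q2) show that our answer is valid for $V^*$.
If it output an allocation, then this allocation consists of $M$-pieces, and $M$ is safe for $V^*$.
By Corollary~\ref{cor:safe}, it is not both complete and envy-free.
Every node of every run is eventually visited, so the theorem follows.
\end{proof}

\begin{remark}\label{rem:variants}
The values $V_i([0,1])$ never change in this proof. Dividing by them, and starting from a smaller $\gamma$, gives the theorem for normalized valuations.

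The proof also applies to chores.
Replace \eqref{eq:family} by $V_i(S)=-|S|+\kappa|S|^2+h(S)+\varphi_i(\omega(S))$, and use $\varphi_i$ in place of $F_i$.
Each $\varphi_i$ is convex, so the calculation in Lemma~\ref{lem:submodular} shows that the costs $-V_i$ are submodular and $\gamma$-flat.
The other steps are unchanged.
\end{remark}

\section{Proofs of the Other Theorems}\label{sec:other}

\subsection{One Non-Additive Agent}

Here we do without the mask. The Robertson--Webb queries can be answered by consulting one measure at a time.

\begin{proof}[Proof of Theorem~\ref{thm:one-agent}]
Put $\omega=(\nu-\mu)/n$, and let $\mu_s=\mu+s\omega$ for $s=0,\dots,n$.
Then $Y=0$, $V_i=\mu_i$ for $i<n$, and $V_n=\max\{\mu_0,\mu_n\}$.
The profile is locked by $\omega$, with $\alpha=\mu$.

An $\Eval$ query to agent $n$ can be answered by evaluating $\mu_0$ and $\mu_n$.
For a $\Cut$ query to agent $n$, evaluations first decide whether the target can be met. If it can, we put the query to both measures and take the shortest piece returned.
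We may therefore assume that every query is put to one of the measures $\mu_s$.

Start with $\mu=\nu$ equal to length.
Suppose that $M$ is safe and that an answer about $\mu_s$ contains a new mark $x$.
Replace each $\mu_r$ by $\mu_r+(r-s)\eta\tau_x$.This keeps $\mu_s$ unchanged, replaces $\omega$ by $\omega^\eta$, and is a $\varphi$-shift at $x$ with $\varphi(y)=sy$.
By Corollary~\ref{cor:shift}, there are arbitrarily small $\eta$ for which $M\cup\{x\}$ is safe.
We add all the marks of the answer in this way, and we add the endpoints of an output in the same way with $s=0$.

Now visit the nodes of the protocol as in the proof of Theorem~\ref{thm:main}, changing each density by at most $2^{-t-1}$ at the $t$th node.
The measures converge to probability measures with densities in $[1/2,3/2]$.
Values of pieces on earlier marks never change, so all answers are valid in the limit, and Corollary~\ref{cor:safe} rules out every output.
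\end{proof}

\subsection{Approaching a Complete Allocation}

For the upper bound, we use the following result on additive valuations.
A \emph{suffix allocation} of ordered pieces $W_1,\dots,W_n$ gives each agent a suffix of a different piece.

\begin{proposition}[{Aziz \cite[Proposition 1 and Lemma 7]{aziz2026}}]\label{prop:trim}
Suppose that $n$ agents have nonatomic additive valuations that are positive on every interval of positive length, and let $W_1,\dots,W_n$ be disjoint ordered pieces of positive length.
A deterministic protocol with $O(n^5\log n)$ Robertson--Webb queries finds an envy-free suffix allocation in which some $W_j$ is whole.
On every piece, its suffix is at least as long as that of any other envy-free suffix allocation.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
We maintain an envy-free allocation $A$ with residue $R$, starting from the empty allocation.
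In one round, we divide $R$ into pieces $R_1,\dots,R_n$ of equal length.
Let $W_j$ be the ordered piece consisting of $R_j$ followed by $A_j$.

For each agent $i$, define an additive valuation $\widetilde V_i$ by requiring that $\widetilde V_i(P)=V_i(P)$ for every suffix $P$ of every $W_j$.
Since $V_i$ is continuous and strictly increasing, $\widetilde V_i$ is nonatomic and positive on intervals.
Lay $W_1,\dots,W_n$ end to end as an auxiliary cake.
Once the $n^2$ values $V_i(W_j)$ are known, each query to $\widetilde V_i$ on an interval of this cake takes $O(1)$ queries to $V_i$ about suffixes.

Apply Proposition~\ref{prop:trim} to the valuations $\widetilde V_i$.
The result is envy-free for the true valuations, because it allocates suffixes.
The allocation $A$ is also an envy-free suffix allocation, so the new suffix of $W_j$ contains $A_j$.
As some $W_j$ is whole, the new residue has length at most $(1-1/n)|R|$.
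Thus $\lceil n\ln(1/\varepsilon)\rceil$ rounds suffice, each with $O(n^5\log n)$ queries and marks.
\end{proof}

For the lower bound, we need to keep all defects reasonably large.
There are exponentially many partitions, so we track them with a potential function.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
Set $c=1/(4nT^2)$. Start with $\omega=0$, $M=\{0,1\}$, and every valuation equal to length.
We answer each query validly for the current profile and then add its new marks one at a time.
We treat the endpoints of the output as marks made by agent $1$.

To add a mark $x\in(a,b)$ made by agent $i$, let $d=\min\{x-a,b-x\}$ and choose $\eta\in[0,cd]$ as described below.
We define the new profile by \eqref{eq:shift} on \emph{all} pieces, with $\varphi=\varphi_i$.
The new profile is locked by $\omega^\eta$, the valuation $V_i$ is unchanged, and so are all values of $M$-pieces.
Hence all answers so far remain valid.

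We first check that the profile stays $(1/2)$-flat during the first $T$ additions, for any choices of $\eta$.
Each addition changes the density of $\omega$ by at most $c$, so this density is at most $Tc$ in absolute value.
Each $\psi_j$ is $n$-Lipschitz. Hence one addition changes $V_j(S\cup A)-V_j(S)$ by at most $2nTc|A|$, and $T$ additions change it by at most $2nT^2c|A|=|A|/2$.
By the assumption on the protocol, we never need more than $T$ additions, and the run halts.

We choose $\eta$ to control
\[
  \Phi(M)=\sum_{X\text{ on }M}D(X)^{-1/2},
\]
where the sum is over ordered partitions. Initially $\Phi=n$.
For $X$ on $M\cup\{x\}$, form $X'$ by giving the shorter of $[a,x]$ and $[x,b]$ to the piece that contains the other, breaking a tie in a fixed way.
Then $X'$ is on $M$, and each $X'$ arises from exactly $n$ partitions $X$.
The defect $D(X')$ does not depend on $\eta$.
Since the profile is $(1/2)$-flat, we have $D(X)\ge D(X')-3d$.

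Draw $\eta$ uniformly from $[0,cd]$.
If $X=X'$ or $d\le D(X')/6$, then $D(X)\ge D(X')/2$.
Otherwise, Lemma~\ref{lem:shift} gives $\Pr[D(X)\le t]\le4t/(cd)$, and so
\[
  \mathbb E\bigl[D(X)^{-1/2}\bigr]
  \le\int_0^\infty\min\Bigl\{1,\frac{4}{cd\,z^2}\Bigr\}\,dz
  =\frac4{\sqrt{cd}}
  \le\frac{10}{\sqrt c}\,D(X')^{-1/2}.
\]
The last expression bounds the expectation in both cases.
Summing over $X$, we find some $\eta$ with $\Phi(M\cup\{x\})\le10nc^{-1/2}\,\Phi(M)$, and we use it.

At the end, $\Phi(M)\le n(10nc^{-1/2})^T$. Therefore every ordered partition on $M$ satisfies
\[
  D(X)\ge\Phi(M)^{-2}\ge n^{-2}(400n^3T^2)^{-T}.
\]
Suppose that the output has envy $e$ and a residue of length $r$.
Giving the residue to agent $1$ produces a complete allocation of $M$-pieces with envy at most $e+3r/2$.
Lemma~\ref{lem:ties} now yields
\[
  \tfrac52\max\{e,r\}\ge e+\tfrac32r\ge n^{-3}(400n^3T^2)^{-T}.
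\]
Since $n\ge3$, we have $5/2\le n$ and $400\le n^6$. Hence $\max\{e,r\}\ge(nT)^{-13T}$.
\end{proof}

\section{Discussion and Concluding Remarks}\label{sec:discussion}

The additive protocols have two ingredients.
Trimming allocates a good part of the residue without envy, and domination, in which an agent's advantage outweighs the whole residue, lets the process stop.
Our results separate them.
Trimming works without additivity and shrinks the residue geometrically.
No discrete replacement for the stopping step exists, even when the valuations are submodular and arbitrarily close to length.

Three questions remain. The first concerns how many agents must act together.
Our queries consult one valuation at a time, so they exclude moving-knife steps that solve equations in two agents' valuations at once.
At the other extreme, $n-1$ agents can jointly cut the cake so that an envy-free assignment exists whichever piece the last agent takes \cite{woodall,asada}.
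For three agents, this shows that the restriction to single-agent queries is essential.
Do queries to two agents suffice for every $n$? Our mask does not hide $\omega$ from a pair.

The second concerns narrower classes of valuations.
Locked profiles are degenerate, as every hard instance must be, and they use a kink.
We do not know whether finite discrete protocols exist for smooth valuations, or for profiles with a single non-additive agent when she may answer arbitrary discrete queries.

The third concerns randomness and rates.
Our argument handles countably many runs, so it does not cover protocols that sample from continuous distributions.
It would be interesting to include them, and to close the $\log\log(1/\varepsilon)$ gap in Theorem~\ref{thm:rate}.

\appendix
\section{Additional Related Work}\label{app:related}

\paragraph{Approximate envy-freeness without additivity.}
The envy-cycle method of Lipton, Markakis, Mossel, and Saberi \cite{lipton} works for monotone valuations, and it gives small envy when the cake is first cut into crumbs of small marginal value.
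For connected pieces and monotone Lipschitz valuations, polylogarithmic dependence on the precision is known for three, four, and five agents \cite{deng-qi-saberi,hollender-rubinstein,mackenzie-suzuki-connected}, and it is impossible for seven \cite{mackenzie-suzuki-connected}.
These results do not address exact envy-freeness with disconnected pieces.

\paragraph{Signed valuations.}
Farhadi and Hajiaghayi \cite{farhadi-hajiaghayi} rule out a uniform bound on the expected number of Robertson--Webb queries when additive valuations may have both signs.
Our valuations are strictly increasing, and we rule out finite protocols as well as bounded ones.

\paragraph{Origins of the techniques.}
It is a standard fact in rent division that, when an envy-free assignment exists, every assignment of maximum total value is envy-free; see, for example, \cite{gal}. The second paragraph of the proof of Lemma~\ref{lem:ties} is this argument.
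Forcing ties and then steering each new mark away from them is the strategy of Stromquist \cite{stromquist2008} for connected pieces.
Adversaries that avoid linear equations one mark at a time also appear for exact division \cite{robertson-webb} and equitable division \cite{procaccia-wang}, and the latter paper obtains the same rate $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for its problem.
Kawase, Roy, and Sanpui \cite{kawase} and Mackenzie and Suzuki \cite{mackenzie-suzuki-connected} sum envy inequalities to control connected allocations.
To our knowledge, the new ingredients here are the locked profiles, which force ties for arbitrarily fragmented pieces, and the mask, which makes the argument independent of the list of queries.

\end{document}
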